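# ON BAHADUR'S BOUND FOR SHRINKING DEVIATIONS AND MAXIMUM LIKELIHOOD ESTIMATION IN ROTATION INVARIANT CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study deviation probabilities of the maximum likelihood estimate of a density when the deviation may shrink with the sample size. The parameter space is either a convex rotation invariant class on the circle, of smoothness at least $3/2$ and subject to a condition on its Fourier coefficients, or a Hölder ball of integer order at least $2$ on an interval. The true density $\theta$ is an interior point with two derivatives to spare. We prove that the estimate falls in a convex set at small Kullback-Leibler distance $b$ from $\theta$ with probability at most $C\exp(-(1-\delta)nb)$, where $C$ depends neither on $n$ nor on the set. One estimate therefore attains Bahadur's bound for all linear functionals, regular or not, over the whole range between the classical scale and small fixed deviations. The reason is that its bias has $L_2$ norm $O(n^{-1/2})$. Consequences include Fisher efficiency for every square integrable influence function, and pointwise rates for nonparametric maximum likelihood in circular deconvolution.

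*Key words and phrases:* Bahadur bound, bias, deconvolution, maximum likelihood estimation, moderate deviations, nonparametric models, substitution estimates.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations with density $\theta$ on the circle $\mathbb R/\mathbb Z$ or on $[0,1]$, and suppose that $\theta$ lies in a convex set $\Theta$ of densities. Put $L_n(\eta)=n^{-1}\sum_i\log\eta(Y_i)$. By a maximum likelihood estimate (MLE) we mean a measurable $\hat\theta_n\in\Theta$ such that

$$L_n(\hat\theta_n)\ge\sup_{\eta\in\Theta}L_n(\eta)-a_n,\qquad 0\le a_n=o(n^{-1}).\tag{1.1}$$

Write $K(\eta,\theta)=\int\eta\log(\eta/\theta)$ and $K(F,\theta)=\inf_{\eta\in F}K(\eta,\theta)$. For a real function $g$ on $\Theta$ and an estimate $T_n$ of $g$, let

$$\alpha_n(\varepsilon,\theta)=P_\theta(|T_n-g(\theta)|>\varepsilon),\qquad b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\eta\in\Theta,\ |g(\eta)-g(\theta)|>\varepsilon\}.\tag{1.2}$$

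The lower bound of Bahadur (1960) and Bahadur, Gupta and Zabell (1980) has a familiar finite-sample form, which follows from the data processing inequality.

**Proposition 1.** *If an event $E$ determined by the sample has $P_\eta(E)\ge1-\delta>0$, then*

$$\log P_\theta(E)\ge-\frac{nK(\eta,\theta)+\log2}{1-\delta}.$$

Take $E=\{|T_n-g(\theta)|>\varepsilon\}$. An estimate that detects a nearly least favorable $\eta$ in (1.2) then has $\alpha_n\ge\exp(-(1+o(1))nb(\varepsilon,\theta))$. This reasoning does not require $\varepsilon$ to be fixed. It applies whenever $nb(\varepsilon,\theta)\to\infty$, that is, at all deviations larger than the classical ones, for which $nb(\varepsilon,\theta)$ is of order one.

Following Bahadur (1983), Shen (2001) gave conditions in general parameter spaces under which

$$\limsup_{t\to0}\limsup_{n\to\infty}\frac1{nt}\log P_\theta\big(K(\hat\theta_n,\theta)\ge t\big)\le-1.\tag{1.3}$$

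By (1.3), $g(\hat\theta_n)$ attains the bound for essentially every $g$, with no smoothing parameter to adjust to $g$, when $n\to\infty$ first and $\varepsilon\to0$ afterwards. Shen contrasted this with the classical theory, in which $\varepsilon$ shrinks with $n$ and bias must be balanced against variance.

We ask whether the optimality of the MLE survives for shrinking $\varepsilon$. An inequality for $K(\hat\theta_n,\theta)$ cannot answer this. In infinite-dimensional models $nK(\hat\theta_n,\theta)$ typically diverges, and for classes of smoothness $s$ the usual bound on it is $n^{1/(2s+1)}$. Such a bound says nothing when $1\ll nb(\varepsilon,\theta)\ll n^{1/(2s+1)}$, a range that includes all polynomially small error probabilities.

The main result of this paper (Theorem 2) covers the missing range, for the models and the smooth interior points $\theta$ specified in Section 2. For each $\delta>0$ there are $C$ and $b_0>0$ such that

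$$P_\theta(\hat\theta_n\in F)\le C\exp\big(-(1-\delta)\,n\min\{K(F,\theta),b_0\}\big)\quad\text{for all }n\text{ and all convex }F\subset\Theta.\tag{1.4}$$

Csiszár (1984) proved an inequality of this kind for the empirical measure. The empirical measure is linear in the observations and unbiased, whereas the MLE is nonlinear and is regularized by the constraint $\hat\theta_n\in\Theta$. The central step is to show that the constraint creates almost no bias: $\|E\hat\theta_n-\theta\|_2=O(n^{-1/2})$ (Theorem 1).

The closest earlier results are of three kinds. For finite-dimensional models, see Kester and Kallenberg (1986) on fixed deviations and Ermakov (2025, 2026) on moderate deviations. In infinite dimensions, Wong and Severini (1991), Shen (1997), van de Geer (2000) and Nickl (2007) proved Fisher efficiency of substitution estimates under smoothness or approximation conditions on the influence function. Finally, for monotone functions, where the estimate has an explicit formula, Gao, Xiong and Zhao (2018) obtained pointwise moderate deviations, and Dai, Song, Barber and Raskutti (2020) showed that the bias is of smaller order than the error. Inequality (1.4) requires no formula for the estimate and no regularity of the functional, and it is uniform over functionals.

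Section 2 states the conditions and the bias bound. Section 3 gives the optimality results, Section 4 contains examples, and the proofs occupy Section 5.

## 2. Bias of the Maximum Likelihood Estimate

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2$, and $W(f)=\int f\,dB$ for a Brownian motion $B$. For a convex set $\mathcal K\ni0$ of functions, define

$$\Gamma(r)=E\sup\{W(v):v\in\mathcal K,\ \|v\|\le r\},\qquad r_n=\min\{r\ge n^{-1/2}:\Gamma(r)\le n^{1/2}r^2\}.\tag{2.1}$$

Unless stated otherwise, $\mathcal K=\Theta-\theta$. If $\mathcal K$ has $L_2$ metric entropy $O(r^{-1/s})$ with $s>1/2$, Dudley's bound gives

$$r_n=O(n^{-s/(2s+1)}).\tag{2.2}$$

### 2.1. Rotation invariant models

Let the sample space be the circle. Denote the Fourier coefficients of $f$ by $f[k]$, and put $\rho_k=\sup_{\eta\in\Theta}|\eta[k]|$.

**Condition A1)** $\Theta$ is convex, closed in $L_2$ and invariant under rotations. There is an $M$ such that $\sum_{|k|>m}|\eta[k]|^2\le Mm^{-3}$ for all $\eta\in\Theta$ and $m\ge1$.

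**Condition A2)** $\theta\in C^2$, and for some $\lambda>0$ both $\theta+\lambda(\theta-1)$ and $\theta-\lambda\theta''$ belong to $\Theta$.

**Condition A3)** All $\rho_k$ are positive, and there are integers $m_n$ such that

$$\frac{nr_n^2}{m_n^2}+nr_n^4\sum_{k=1}^{m_n}\rho_k^{-2}\to0.$$

Under A1), $\Theta$ is a compact set of continuous functions, so an exact MLE exists. The first part of A2) says that $\theta$ is an interior point, and implies $\theta>0$. The second part asks for two extra derivatives. The convolution of any member of $\Theta$ with a positive $C^2$ density satisfies A2), so such points are dense in $\Theta$. Condition A3) holds if

$$\Theta\text{ has entropy }O(r^{-1/s})\text{ and }\rho_k\ge ck^{-q},\quad\text{where }s>3/2\text{ and }q<2s-3/2.\tag{2.3}$$

To see this, use (2.2) and take $m_n=\lceil n^\alpha\rceil$ with $\alpha$ slightly above $1/(4s+2)$. In the usual case $q=s$.

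### 2.2. Hölder balls on an interval

For these classes periodicity is not needed.

**Condition B)** For an integer $s\ge2$, $\Theta$ consists of all densities $\eta$ on $[0,1]$ with $\eta^{(s-1)}$ absolutely continuous and $|\eta^{(s)}|\le M$ a.e. The density $\theta$ is positive, belongs to $C^{s+2}[0,1]$, and satisfies $\max|\theta^{(s)}|<M$.

**Theorem 1.** *Under* A1)–A3), $\|E_\theta\hat\theta_n-\theta\|=o(n^{-1/2})$. *Under* B), $\|E_\theta\hat\theta_n-\theta\|=O(n^{-1/2})$.

## 3. Optimality for Shrinking Deviations

**Theorem 2.** *Assume* A1)–A3) *or* B). *For each $\delta\in(0,1)$ there are $C<\infty$ and $b_0>0$, depending only on $\delta,\Theta,\theta$ and $\{a_n\}$, such that*

$$P_\theta(\hat\theta_n\in F)\le C\exp\big(-(1-\delta)\,n\min\{K(F,\theta),b_0\}\big)$$

*for every $n$ and every convex $F\subset\Theta$. Outer probability is used if $F$ is not measurable.*

Call $g$ *quasi-affine* if the sets $\{g>t\}$ and $\{g<t\}$ are convex for every $t$. Affine functionals are quasi-affine, whether continuous or not, and so are their ratios when the denominator is positive. Two applications of Theorem 2 give the following.

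**Corollary 1.** *Assume* A1)–A3) *or* B), *and let $T_n=g(\hat\theta_n)$. With the constants of Theorem 2,*

$$\alpha_n(\varepsilon,\theta)\le2C\exp\big(-(1-\delta)\,n\min\{b(\varepsilon,\theta),b_0\}\big)\tag{3.1}$$

*for all $n$, all $\varepsilon>0$ and all quasi-affine $g$. In particular, if $b(\varepsilon_n,\theta)\to0$ and $nb(\varepsilon_n,\theta)\to\infty$, then*

$$\limsup_{n\to\infty}\frac{\log\alpha_n(\varepsilon_n,\theta)}{nb(\varepsilon_n,\theta)}\le-1.\tag{3.2}$$

*Here $g$ may depend on $n$.*

For regular functionals the result is exact, and it extends to the classical scale itself.

**Theorem 3.** *Assume* A1)–A3) *or* B). *Let $g$ be measurable, and suppose that for some $\psi\in L_2$ with $V=\mathrm{Var}_\theta\,\psi(Y_1)>0$,*

$$g(\eta)-g(\theta)=\langle\psi,\eta-\theta\rangle+O(\|\eta-\theta\|^2),\qquad\eta\in\Theta.$$

*Then $T_n=g(\hat\theta_n)$ satisfies*

$$T_n-g(\theta)=\frac1n\sum_{i=1}^n\big[\psi(Y_i)-E_\theta\psi(Y_1)\big]+o_P(n^{-1/2}).\tag{3.3}$$

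*If $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, then*

$$-\log\alpha_n(\varepsilon_n,\theta)\sim\frac{n\varepsilon_n^2}{2V}\sim nb(\varepsilon_n,\theta).\tag{3.4}$$

**Remarks**

1. Let $g$ be affine and $\omega_n=\sup\{|g(\eta)-g(\theta)|:K(\eta,\theta)\le1/n\}$. Convexity of $K(\cdot,\theta)$ gives $b(z\omega_n,\theta)\ge z/n$ for $z\ge1$. Hence (3.1) implies $g(\hat\theta_n)-g(\theta)=O_P(\omega_n)$, uniformly in $g$. This is the two-point rate of Donoho and Liu (1991). No estimate can improve its order both at $\theta$ and at the least favorable alternative.

2. Convexity of $F$ cannot be dropped. Applying (3.3) to arbitrarily many orthogonal functions $\psi$ shows that $nK(\hat\theta_n,\theta)\to\infty$ in probability. So (1.4) fails for complements of small information balls.

3. The constants depend on $\theta$, and the extra smoothness of $\theta$ is used in an essential way. This agrees with Bickel and Ritov (2003). They showed that a rate optimal density estimate cannot be efficient for all bounded linear functionals uniformly over a smoothness class.

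4. For irregular $g$ and shrinking $\varepsilon_n$ we prove the upper bound (3.2) only. It says that the MLE does as well as any estimate that detects the least favorable alternative. We do not treat several dimensions, unbounded sample spaces, or smoothness below $3/2$. In particular the Hölder exponents $\gamma\le1$ of Example 5 in Shen (2001) are not covered.

## 4. Examples

**Example 1. Smoothness classes.** Let $\Theta$ be the set of densities on the circle with $N(\eta)\le M$. Here $N$ may be the Hölder or $L_2$-Sobolev seminorm of any order $s>3/2$, or the total variation of $\eta^{(s-1)}$ for an integer $s\ge2$. Then A1) holds, the entropy is $O(r^{-1/s})$ (Birman and Solomjak (1967)), and $\rho_k\ge ck^{-s}$. Thus (2.3) applies. Condition A2) holds if $\theta$ is positive and $C^2$, $N(\theta)<M$ and $N(\theta'')<\infty$.

By Theorem 3, the MLE of the probability of any Borel set is efficient, and so is the MLE of $\int\theta\log\theta$.

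The same estimate handles irregular functionals. For a Hölder ball, on the circle or as in B), take $g(\eta)=\eta^{(j)}(y_0)$ with $0\le j<s$. Interpolation gives $|v^{(j)}(y_0)|\le C\|v\|^{2(s-j)/(2s+1)}$ on $\Theta-\theta$. Also $K(\eta,\theta)\ge c\|\eta-\theta\|^2$, since the densities are uniformly bounded. Hence $b(\varepsilon,\theta)\ge c\varepsilon^{(2s+1)/(s-j)}$. The MLE converges at the rate $n^{-(s-j)/(2s+1)}$, and (3.1) applies at all larger deviations.

**Example 2. Deconvolution.** Let $\Theta=\{\kappa*G\}$, where $\kappa$ is a known density and $G$ ranges over all distributions on the circle. Then $\hat\theta_n=\kappa*\hat G_n$, with $\hat G_n$ the estimate of Kiefer and Wolfowitz (1956). Here $\rho_k=|\kappa[k]|$, and A2) holds if the true distribution $G_0$ has a positive $C^2$ density.

Suppose that $\kappa^{(s-1)}$ has bounded variation and $|\kappa[k]|\ge ck^{-s}$ for an integer $s\ge2$. This includes the wrapped Laplace density ($s=2$) and the wrapped gamma density of shape $s$. Then A1) and (2.3) hold.

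Let $g$ be the mass that $G$ gives to an arc $I$. Bound $1_I$ above by a smooth $\varphi$ with $\int(\varphi-1_I)\le Ch$ and $\|\varphi^{(s)}\|\le Ch^{1/2-s}$. By Parseval's identity,

$$G(I)-G_0(I)\le Ch+Ch^{1/2-s}\|\kappa*(G-G_0)\|.$$

The same holds for the complementary arc. Optimizing $h$ gives $b(\varepsilon,\theta)\ge c\varepsilon^{2s+1}$, and therefore

$$P\big(|\hat G_n(I)-G_0(I)|>\varepsilon\big)\le C\exp(-cn\varepsilon^{2s+1}).$$

For Laplace errors the rate is $n^{-1/5}$. We know of no earlier proof of this pointwise rate for the MLE. Groeneboom and Wellner (1992) and Balabdaoui and Wellner (2007) discuss the difficulties of the local theory for mixtures.

**Example 3. Mixtures with very smooth kernels.** In the setting of Example 2, suppose instead that

$$c\exp(-Ck^p)\le|\kappa[k]|\le C\exp(-ck^q),\qquad0<q\le p<2q.$$

This includes the von Mises, wrapped normal and wrapped Cauchy densities. Splitting the Fourier series at $m$ gives $\Gamma(r)\le r(2m)^{1/2}+4\sum_{k>m}\rho_k$, so $nr_n^2=O((\log n)^{1/q})$. Condition A3) holds with $m_n=\lceil(\log n)^\alpha\rceil$ and $1/(2q)<\alpha<1/p$.

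For positive $\kappa$, the posterior expectations $\int\varphi(t)\kappa(y-t)\,dG(t)/(\kappa*G)(y)$ of bounded functions $\varphi$ are quasi-affine. If $G_0$ has a positive $C^2$ density, their empirical Bayes estimates based on $\hat G_n$ satisfy (3.1), with the same constants for all $\varphi$ and $y$.

## 5. Proofs

We first study a Gaussian version of the problem and then couple it with the MLE. Put $\sigma=n^{-1/2}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Let $J$ be a circle or a compact interval, and let $w$ be a positive $C^2$ function on $J$. Let $\mathcal K\ni0$ be a convex, $L_2$-compact set of absolutely continuous functions on $J$ such that

$$\|v'\|\le C\|v\|^{1/3}\quad\text{for }v\in\mathcal K-\mathcal K,\qquad r_n\le C\sigma^{3/4}.\tag{5.1}$$

Since $\|v\|_\infty^2\le C\|v\|(\|v\|+\|v'\|)$, we then also have $\|v\|_\infty\le C\|v\|^{2/3}$ on $\mathcal K-\mathcal K$.

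Under A1), (5.1) holds for $\mathcal K=\Theta-\theta$. Indeed, summing over dyadic blocks of frequencies above $m$ gives

$$\|v'\|^2\le C(m^2\|v\|^2+m^{-1}),\qquad\Gamma(r)\le C(rm^{1/2}+m^{-1}),$$

and it remains to optimize $m$. For bounded Hölder classes of order $s\ge2$, (5.1) follows from standard interpolation and (2.2).

For absolutely continuous $f$, define $W(f)$ pathwise by integration by parts. By (5.1), the function

$$\Psi(u)=\sigma W(wu)-\tfrac12\|wu\|^2$$

is continuous on $\mathcal K$. It has a unique maximizer $U$. Put

$$\beta=EU,\qquad\gamma=w^2\beta,\qquad R(v)=\sigma W(wv)-\langle w^2U,v\rangle.$$

The first order condition for the maximum gives, for every $v\in\mathcal K$,

$$R(v)\le R(U)\le\sigma W(wU),\qquad\Psi(U)-\Psi(v)\ge\tfrac12\|w(U-v)\|^2.\tag{5.2}$$

We use Gaussian concentration in the following form (Bogachev (1998)). Suppose a measurable function $Z$ of $B$ changes by at most $\|f\|$ when $dB$ is replaced by $dB+f\,dy$, for every $f\in L_2$. Then $\mathrm{Var}\,Z\le1$ and $P(Z-EZ>\sqrt{2x})\le e^{-x}$. The first lemma uses standard arguments for convex least squares; compare Chatterjee (2014) and Kur, Putterman and Rakhlin (2023).

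**Lemma 1.** (a) *$E\|U\|^2\le Cr_n^2$, and $\sigma E|W(\varphi U)|\le C\|\varphi\|_\infty r_n^2$ for every $\varphi\in C^1$.*

(b) *For $x>0$ and $\|f\|=1$, each of the events*

$$\langle f,w(U-\beta)\rangle>\sigma\sqrt{2x},\qquad\|U\|>C(r_n+\sigma\sqrt x)$$

*has probability at most $e^{-x}$.*

(c) *$-\langle\gamma,v\rangle\le Cr_n^2$ for every $v\in\mathcal K$.*

**Proof.** Let $Z_\varphi=\sup\{|W(\varphi v)|:v\in\mathcal K,\ \|v\|\le r_n\}$. The Sudakov-Fernique inequality gives $EZ_\varphi\le2\|\varphi\|_\infty\Gamma(r_n)$. Also $\mathrm{Var}\,Z_\varphi\le\|\varphi\|_\infty^2r_n^2$. By (2.1),

$$EZ_\varphi^2\le5\|\varphi\|_\infty^2r_n^4/\sigma^2.$$

Since $\mathcal K$ is convex and contains $0$, we have $|W(\varphi U)|\le Z_\varphi\max(1,\|U\|/r_n)$. Taking $v=0$ in (5.2) gives $\|wU\|^2\le\sigma W(wU)$, and so $\|U\|\le r_n+C\sigma Z_w/r_n$. This proves the first part of (a). The second follows by the Cauchy-Schwarz inequality.

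Let $U_f$ be the maximizer after $dB$ is shifted by $f\,dy$. Adding the two first order conditions gives $\|w(U_f-U)\|^2\le\sigma\langle f,w(U_f-U)\rangle$. Hence $\|w(U_f-U)\|\le\sigma\|f\|$, and (b) follows from concentration and (a).

Finally, $ER(v)=-\langle\gamma,v\rangle$, so (c) follows from (5.2) and (a). ∎

Part (c) controls the low frequencies of the bias. The next lemma, which is the key step, controls the high ones. It shows that the *derivative* of the bias obeys the same bound as the error itself. The proof adapts Nirenberg's difference quotient method (Evans (2010, Section 6.3)), with the summation by parts carried out in distribution.

**Lemma 2.** *Let $J$ be a circle. Suppose there is a $\vartheta\in C^2$ such that $\mathcal K+\vartheta$ is rotation invariant and $-\lambda\vartheta''\in\mathcal K$ for some $\lambda>0$. Then $\|\gamma'\|\le Cr_n$.*

**Proof.** Write $f_t=f(\cdot+t)$ and $D=\vartheta_t-\vartheta$. The rotated set $\{v_t:v\in\mathcal K\}$ equals $\mathcal K-D$. Let $U^t$ maximize $\sigma W(w_tu)-\frac12\|w_tu\|^2$ over this set. Thus the problem is rotated, while the noise is left in place. Put

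$$R^t(v)=\sigma W(w_tv)-\langle w_t^2U^t,v\rangle.$$

The process $\tilde W(f)=W(f_t)$ has the same law as $W$. Moreover $U^t=\tilde U_t$, where $\tilde U$ solves the original problem with noise $\tilde W$. Therefore, for every $\varphi\in C^1$,

$$EU^t=\beta_t,\qquad EW(\varphi U^t)=EW(\varphi_{-t}U).\tag{5.3}$$

Let $z=U^t-U$. Since $U^t+D\in\mathcal K$ and $U-D\in\mathcal K-D$, the first order conditions give $R(z+D)\le0\le R^t(z+D)$. Hence $(R-R^t)(z)\le(R^t-R)(D)$. Written out, this is

$$\|w_tz\|^2\le\sigma W((w_t-w)z)-\langle(w_t^2-w^2)U,z\rangle+(R^t-R)(D).\tag{5.4}$$

By (5.3), the first term on the right has expectation

$$-\sigma EW\big((w_t-2w+w_{-t})U\big),$$

which is at most $Ct^2r_n^2$ by Lemma 1(a). The second term is at most $\frac12\|w_tz\|^2+Ct^2\|U\|^2$. The third has expectation

$$\langle\gamma-\gamma_t,D\rangle=\langle\gamma,\vartheta_t-2\vartheta+\vartheta_{-t}\rangle.$$

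Since $Ez=\beta_t-\beta$, taking expectations in (5.4) gives

$$c\|\beta_t-\beta\|^2\le Ct^2r_n^2+\langle\gamma,\vartheta_t-2\vartheta+\vartheta_{-t}\rangle.$$

By (5.1), $\beta'\in L_2$. Divide by $t^2$ and let $t\to0$ to obtain $c\|\beta'\|^2\le Cr_n^2+\langle\gamma,\vartheta''\rangle$. Lemma 1(c) with $v=-\lambda\vartheta''$ bounds the last term by $Cr_n^2$. Since also $\|\beta\|\le Cr_n$, the result follows. ∎

From now on, unless a subscript indicates otherwise, $\mathcal K=\Theta-\theta$ and $w=\theta^{-1/2}$.

**Lemma 3.** *Under* A1)–A3), $\|\beta\|=o(\sigma)$.

**Proof.** Choose $\eta\in\Theta$ with $|\eta[k]|=\rho_k$. By A1), the convolution of $\eta$ with any probability density lies in $\Theta$. Convolving with the rotations of $1+\cos2\pi ky$ shows that $1+\rho_k\cos(2\pi ky+\phi)\in\Theta$ for every $\phi$.

By A2), $\theta=(\eta_1+\lambda)/(1+\lambda)$ with $\eta_1\in\Theta$. Convexity therefore gives

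$$\frac{\lambda}{1+\lambda}\,\rho_k\cos(2\pi ky+\phi)\in\mathcal K.$$

By Lemma 1(c), $|\gamma[k]|\le Cr_n^2/\rho_k$ for $k\ge1$. We use this for $k\le m_n$, and Lemma 2 with $\vartheta=\theta$ for the higher frequencies. By A3),

$$\|\gamma-\gamma[0]\|^2\le Cr_n^4\sum_{k=1}^{m_n}\rho_k^{-2}+C\frac{r_n^2}{m_n^2}=o(\sigma^2).$$

Finally, $\langle\gamma,\theta\rangle=\int\beta=0$. Hence $\gamma[0]=-\langle\gamma-\gamma[0],\theta\rangle=o(\sigma)$. ∎

**Lemma 4.** *Under* B), $\|\beta\|=O(\sigma)$.

**Proof.** We embed $[0,1]$ in a circle and show that cutting the circle changes the maximum of $\Psi$ by only $O(\sigma^2)$. Put $h=n^{-1/(2s+1)}$, so that $\sigma^2=h^{2s+1}$.

*Step 1: the periodic problem.* Extend $\theta^{(s)}$ to a compactly supported $C^2$ function on the line with supremum norm below $M$. Integrating $s$ times extends $\theta$ to a function that is a polynomial of degree less than $s$ near $\pm\infty$. Multiply it by a smooth cutoff at a large scale $\ell$, which adds $O(1/\ell)$ to the bound on the $s$th derivative. This gives a $C^{s+2}$ function $\vartheta$ on a circle $J_0$ of length $\ell$, with $\vartheta=\theta$ on $[0,1]$ and $\max|\vartheta^{(s)}|<M$. Extend $w$ to a positive $C^2$ function on $J_0$.

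Let $J_1=[0,1]$ and $J_2=[1,\ell]$ be the two arcs of $J_0$. For $i=0,1,2$ let

$$\mathcal K_i=\{u\text{ on }J_i:\ |(\vartheta+u)^{(s)}|\le M,\ |\vartheta+u|\le M'\},\qquad M'=2\|\vartheta\|_\infty+\sup_\Theta\|\eta\|_\infty.$$

Then $\mathcal K\subset\mathcal K_1$. Define $\Psi_i,U_i,R_i$ from these sets, using one white noise on $J_0$. In all three problems $r_n\le Ch^s$.

The set $\mathcal K_0$ satisfies the assumptions of Lemma 2. It also contains $c(1+k)^{-s}\cos(2\pi ky/\ell+\phi)$ for all $k\ge0$ and all $\phi$. Lemmas 1(c) and 2, with the frequencies split at $m=\lceil h^{-1/2}\rceil$, give

$$\|EU_0\|^2\le C\big(h^{4s}m^{2s+1}+h^{2s}m^{-2}\big)\le C\sigma^2.\tag{5.5}$$

*Step 2: cutting off near the endpoints.* Fix $i\in\{1,2\}$ and write $u=U_i$ and $J_i=[e_1,e_2]$. Let

$$d(y)=(y-e_1)(e_2-y)/(e_2-e_1).$$

This function is 1-Lipschitz and comparable to the distance to the endpoints. Let $\epsilon\in(0,1)$ be a small constant, fixed below. Let $L$ be the smallest number $\ge h$ such that

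$$\max\{|u(y)|:d(y)\le t\}\le(\epsilon t)^s\quad\text{for all }t\ge L.$$

Such minimal scales are common in large-scale regularity theory (Armstrong, Kuusi and Mourrat (2019)). If $L>h$, equality holds at $t=L$. Put $r(y)=\max(L,d(y))$. Then $|u|\le(\epsilon r)^s$, and $\epsilon r$ is bounded by a constant not depending on $\epsilon$.

Since $|u^{(s)}|\le2M$, the Landau-Kolmogorov inequality on a subinterval of length $c\epsilon r(y)$ containing $y$ gives

$$|u^{(j)}|\le C(\epsilon r)^{s-j},\qquad0\le j<s,\tag{5.6}$$

with $C$ independent of $\epsilon$.

Fix a smooth nonincreasing $\chi_0>0$ that equals $1$ on $[0,1]$ and $t^{-s-2}$ for $t\ge2$. Put $\chi=\chi_0(d/L)$. Then $|\chi^{(j)}|\le C\chi r^{-j}$ for $j\le s$. By Leibniz's rule and (5.6),

$$|(\vartheta+(1-\chi)u)^{(s)}|\le(1-\chi)M+\chi\max|\vartheta^{(s)}|+C\epsilon\chi.$$

Fix $\epsilon$ so small that the right side is at most $M$. Then $\tilde U_i=(1-\chi)u$ belongs to $\mathcal K_i$ and vanishes near both endpoints. From (5.2) and the definition of $\Psi_i$,

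$$\int w^2\chi u^2\le\sigma W(w\chi u),\qquad\Psi_i(U_i)-\Psi_i(\tilde U_i)\le\sigma W(w\chi u).\tag{5.7}$$

Let

$$Z=\max_{j=1,2}\ \sup_{y\in J_i}\frac{|B(y)-B(e_j)|}{h^{1/2}+h^{-1/2}|y-e_j|}.$$

By Brownian scaling, each moment of $Z$ is bounded uniformly in $n$. On the half of $J_i$ nearer to $e_j$, we have $|B(y)-B(e_j)|\le CZh^{-1/2}r(y)$. By (5.6), the function $f=w\chi u$ satisfies

$$|f|+r|f'|\le CL^s(L/r)^2.$$

Integration by parts on each half of $J_i$ now gives

$$\sigma|W(w\chi u)|\le CZh^sL^{s+1}.\tag{5.8}$$

If $L>h$, then $|u|=(\epsilon L)^s$ at some point of $\{d\le L\}$. On this set $\chi=1$ and $|u'|\le CL^{s-1}$, and each of its components has length at least $cL$. Hence $\int w^2\chi u^2\ge cL^{2s+1}$, and (5.7)–(5.8) give $L^s\le CZh^s$. In either case $L^s\le C(1+Z)h^s$. Using (5.7)–(5.8) again,

$$\Psi_i(U_i)-\Psi_i(\tilde U_i)\le C(1+Z)^3\sigma^2.\tag{5.9}$$

*Step 3: gluing.* The functions $\tilde U_1$ and $\tilde U_2$ join to form an element of $\mathcal K_0$, and the restriction of $U_0$ to $J_i$ belongs to $\mathcal K_i$. By (5.2) and the maximality of $U_0$,

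$$\frac12\int_0^1w^2(U_1-U_0)^2\le\sum_{i=1}^2\big[\Psi_i(U_i)-\Psi_i(U_0)\big]\le\sum_{i=1}^2\big[\Psi_i(U_i)-\Psi_i(\tilde U_i)\big].$$

With (5.5) and (5.9), this gives $\|EU_1\|\le C\sigma$.

*Step 4: positivity and total mass.* Let $\mu=\int_0^1U_1=\sigma W(w\theta)-R_1(\theta)$. Since $\pm c\theta\in\mathcal K_1$, (5.2) and Lemma 1(a) give $E|\mu|\le C(\sigma+h^{2s})\le C\sigma$.

Consider the event $\|U_1\|_\infty\le\frac12\min\theta$. On it $U_1-\mu\in\mathcal K$. Also $R_1(1)=0$, because small constants may be added to $U_1$ without leaving $\mathcal K_1$. Hence

$$\tfrac12\|w(U_1-U)\|^2\le\Psi_1(U_1)-\Psi_1(U)\le\Psi_1(U_1)-\Psi_1(U_1-\mu)=\tfrac12\mu^2\|w\|^2.$$

Off this event $\|U_1\|\ge c$, which has probability at most $Ch^{2s}\le C\sigma$. Since $U_1-U$ is bounded, $E\|U_1-U\|\le C\sigma$. The lemma follows. ∎

We now pass from the sample to white noise by strong approximation, in the spirit of Nussbaum (1996). Here the two estimates themselves must be close, to a smaller order than $n^{-1/2}$.

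**Lemma 5.** *Assume* A1)–A2) *or* B). *There is a $b_1>0$ such that, for each $n$, the sample and $W$ can be defined on one probability space with the following property. For $1\le x\le b_1n$ and $\tau=(x/n)^{1/2}$,*

$$P\big(\|\hat\theta_n-\theta-U\|>C(\tau^{21/20}+a_n^{1/2})\big)\le Ce^{-x}.$$

**Proof.** Let $H$ and $H_n$ be the true and empirical distribution functions on $[0,1]$, and put $\nu_n(f)=\int f\,d(H_n-H)$. By Komlós, Major and Tusnády (1975), there is a construction with a Brownian bridge $B^\circ$ such that

$$\Delta=\|H_n-H-\sigma B^\circ\circ H\|_\infty\le C(\log n+x)/n$$

with probability at least $1-Ce^{-x}$, for every $x>0$. Write $B^\circ(t)=\bar B(t)-t\bar B(1)$ with $\bar B$ a Brownian motion, and define the Brownian motion $B$ by $dB=w\,d(\bar B\circ H)$. For absolutely continuous $v$ with $\int v=0$, integration by parts gives

$$|\nu_n(v/\theta)-\sigma W(wv)|\le\Delta\|(v/\theta)'\|_1.\tag{5.10}$$

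Note that $\sigma\le\tau$. By the bound on $\Delta$, the Dvoretzky-Kiefer-Wolfowitz inequality, Lemma 1(b) and (5.1), the inequalities

$$\Delta\le C\tau^{7/4},\qquad\|H_n-H\|_\infty\le\tau,\qquad\|U\|\le C\tau^{3/4}\tag{5.11}$$

hold with probability at least $1-Ce^{-x}$. We work on this event, where $|\nu_n(f)|\le\tau\|f'\|_1$ for every absolutely continuous $f$.

Let $\hat u=\hat\theta_n-\theta$ and $f=\log((\hat\theta_n+\theta)/(2\theta))$. By (1.1) and concavity, $\int f\,dH_n\ge-a_n/2$. Also $\int f\theta\le-c\|\hat u\|^2$ and $\|f'\|_1\le C$. Hence $\|\hat u\|^2\le C\tau$. If $b_1$ is small, both $\hat u$ and $U$ are therefore uniformly small, and $\theta+u\ge\theta/2$ on the segment joining them.

Put $z=\hat u-U$ and $\Lambda(u)=L_n(\theta+u)-\Psi(u)$. By (1.1) and (5.2),

$$\tfrac12\|wz\|^2\le a_n+\Lambda(\hat u)-\Lambda(U).$$

Apply the mean value theorem, using $\int z=0$. For some $u$ on the segment, with $\eta=\theta+u$,

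$$\Lambda(\hat u)-\Lambda(U)=\big[\nu_n(z/\theta)-\sigma W(wz)\big]-\nu_n\Big(\frac{uz}{\theta\eta}\Big)+\int\frac{u^2z}{\theta\eta}.$$

Let $\zeta=\|z\|$ and $r=\|U\|+\zeta$, so that $\|u\|\le r$ and $\zeta\le r$. By (5.1) and (5.10), the first term is at most $C\tau^{7/4}\zeta^{1/3}$. The second is at most

$$C\tau\big(\|u'\|\|z\|+\|u\|\|z'\|+\|u\|_\infty\|z\|\big)\le C\tau r\zeta^{1/3},$$

where we used $\|\eta'\|\le C$. The third is at most $C\|u\|_\infty\|u\|\zeta\le Cr^{5/3}\zeta$. Since $r\le C\tau^{3/4}+\zeta$, we obtain

$$\zeta^2\le C\big(a_n+\tau^{7/4}\zeta^{1/3}+\tau\zeta^{4/3}+\tau^{5/4}\zeta+\zeta^{8/3}\big).$$

The last term can be absorbed into the left side, because $\zeta$ is small. It follows that

$$\zeta\le C\big(a_n^{1/2}+\tau^{21/20}+\tau^{3/2}+\tau^{5/4}\big).\qquad∎$$

**Proof of Theorem 1.** The variable $\|\hat\theta_n-\theta-U\|$ is bounded. Integrating the tail bound of Lemma 5 gives

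$$E\|\hat\theta_n-\theta-U\|\le C\big(\sigma^{21/20}+a_n^{1/2}+e^{-b_1n}\big)=o(\sigma).$$

The result follows from Lemmas 3 and 4. ∎

**Proof of Theorem 2.** Choose $\delta'>0$ with $(1+\delta')^{-3}\ge1-\delta$. Let $\|f\|=1$ and $1\le x\le b_1n$. By Lemmas 1(b), 3, 4 and 5, with probability at least $1-Ce^{-x}$,

$$\langle f,w(\hat\theta_n-\theta)\rangle\le\sigma\sqrt{2x}\,\big[1+Cx^{-1/2}+C(x/n)^{1/40}\big].$$

The constants do not depend on $f$. Hence there are $x_0$ and $b_2>0$ such that

$$P_\theta\big(\langle f,w(\hat\theta_n-\theta)\rangle\ge(1+\delta')\sigma\sqrt{2x}\big)\le Ce^{-x},\qquad x_0\le x\le b_2n.\tag{5.12}$$

After increasing $C$, this holds for all $0\le x\le b_2n$.

Since $\|v\|_\infty\le C\|v\|^{2/3}$ on $\mathcal K$, Taylor's formula gives, uniformly over $v\in\mathcal K$,

$$K(\theta+v,\theta)=\tfrac12\|wv\|^2(1+o(1))\quad\text{as }\|v\|\to0.\tag{5.13}$$

Choose $d_0>0$ such that $b_0=d_0^2/2\le b_2$, and such that the factor $1+o(1)$ in (5.13) is at most $1+\delta'$ when $\|wv\|\le d_0$.

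Given a nonempty convex $F$, let $d$ be the smaller of $d_0$ and $\inf_{\eta\in F}\|w(\eta-\theta)\|$. Then

$$\min\{K(F,\theta),b_0\}\le(1+\delta')d^2/2.$$

If $d=0$ there is nothing to prove. Otherwise, project $0$ onto the closure of the convex set $w(F-\theta)$. The direction $f$ of the projection is a unit vector with $\langle f,w(\eta-\theta)\rangle\ge d$ for all $\eta\in F$. Now apply (5.12) with $x=nd^2/(2(1+\delta')^2)$. ∎

**Proof of Theorem 3.** Let $\mathcal V$ consist of the trigonometric polynomials with integral zero under A1)–A3), and of the algebraic polynomials with integral zero under B). For each $v\in\mathcal V$, small positive and negative multiples of $v$ lie in $\mathcal K$; under A1)–A3) this follows from the proof of Lemma 3. We may assume $\int\psi\theta=0$. Then $\psi$ is an $L_2$ limit of functions $v/\theta$ with $v\in\mathcal V$.

The alternatives $\theta+tv$, together with (5.13), give $b(\varepsilon,\theta)\le(1+o(1))\varepsilon^2/(2V)$ as $\varepsilon\to0$. The reverse inequality follows from (5.13) and $|\langle\psi,v\rangle|\le V^{1/2}\|wv\|$. This proves the second relation in (3.4).

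Let $\xi=\sigma W(\theta^{1/2}\psi)$, which is normal with mean zero and variance $V/n$. Fix $\delta>0$, and choose $v\in\mathcal V$ such that $\psi_1=\psi-v/\theta$ has $\|\psi_1\|\le\delta$. Then

$$\langle\psi,U\rangle-\xi=-R(v)+\langle\psi_1,U\rangle-\sigma W(\theta^{1/2}\psi_1).$$

Let $x$ and $\tau$ be as in Lemma 5. Each of the following bounds holds with probability at least $1-Ce^{-x}$. By Lemma 1(b) and $\|\beta\|\le C\sigma$, the last two terms are at most $C\delta\tau$ in absolute value. By (5.1), (5.2) and (5.11),

$$|R(v)|\le C_v\sigma|W(wU)|\le C_v\sigma\|B\|_\infty\|U\|^{1/3}\le C_v\tau^{5/4}.$$

By Lemma 5, (5.11) and the expansion of $g$,

$$|T_n-g(\theta)-\langle\psi,U\rangle|\le C(\tau^{21/20}+a_n^{1/2}).$$

Consequently, for large $n$ and all $x\ge1$ with $x/n$ small enough (both depending on $\delta$),

$$P\big(|T_n-g(\theta)-\xi|>C\delta(x/n)^{1/2}\big)\le Ce^{-x},\tag{5.14}$$

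where $C$ does not depend on $\delta$.

Since $\delta$ and $x$ are arbitrary, (5.14) gives $T_n-g(\theta)=\xi+o_P(\sigma)$. Also $\xi=\nu_n(\psi)+o_P(\sigma)$. Indeed, (5.10) applies to $v/\theta$, and the two terms involving $\psi_1$ have variance at most $C\delta^2\sigma^2$. This proves (3.3).

Finally, take $x=An\varepsilon_n^2$ in (5.14), with $A>2/V$ fixed. Given $\delta'\in(0,1)$, choose $\delta$ so that $C\delta A^{1/2}\le\delta'$. For large $n$,

$$P\big(|\xi|>(1+\delta')\varepsilon_n\big)-Ce^{-x}\le\alpha_n(\varepsilon_n,\theta)\le P\big(|\xi|>(1-\delta')\varepsilon_n\big)+Ce^{-x}.$$

The terms $Ce^{-x}$ are negligible compared with the normal tails. Letting $n\to\infty$ and then $\delta'\to0$ gives the first relation in (3.4). ∎
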